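# A Short Proof That Mazzola's Procedure Generates All Facets of a Full-Dimensional 0-1 Programming Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazzola showed that all facets of a full-dimensional 0-1 programming polytope with nonnegative coefficients are obtained in finitely many steps by alternately combining inequalities and computing facets of knapsack polytopes. He did so by showing that this procedure keeps pace with Chvátal's closures and then invoking Chvátal's finiteness theorem. We prove finiteness directly, by one induction on the number of 0-1 points that violate an inequality. A facet violated by at most $h$ such points, $h\ge 1$, is present after step $h$. Beyond elementary facts about polytopes, the proof uses only a theorem of the alternative. The same criterion gives Mazzola's comparison with Chvátal's closures, at full strength, in a few lines.

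## 1. Introduction

The multidimensional knapsack problem is

$$\max\ \sum_{j=1}^n c_jx_j \tag{MKP}$$

subject to $x\in\{0,1\}^n$ and

$$\sum_{j=1}^n a^i_jx_j\le a^i_0,\qquad i=1,\dots,m, \tag{1}$$

where the coefficients and right-hand sides in (1) are nonnegative. Write $S$ for the system (1) and $P$ for the convex hull of its 0-1 solutions. As in Mazzola [9], $P$ is assumed throughout to be full-dimensional. A single inequality $ax\le a_0$, also written $(a,a_0)$, has the *knapsack polytope*

$$P(a,a_0)=\operatorname{conv}\{x\in\{0,1\}^n \mid ax\le a_0\}.$$

Here we allow coefficients of either sign.

An inequality is *valid* for a set if it holds at each point of the set. A *facet* of a full-dimensional polytope is a valid inequality $bx\le b_0$, $b\ne0$, that is tight at $n$ affinely independent points of the polytope. We identify positive multiples of a facet and write $\mathcal F(P)$ for the set of facets of $P$. A full-dimensional polytope is the solution set of its finitely many facets.

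Mazzola's procedure forms nonnegative combinations of the current inequalities, collects the facets of their knapsack polytopes, and repeats. The main result of [9] is that this produces all of $\mathcal F(P)$ in finitely many steps. More precisely, Theorem 2 of [9] shows that each inequality in Chvátal's $h$-th closure is implied, on 0-1 points, by a single combination formed in step $h$. If that inequality is a facet of $P$, then step $h$ generates it. Finiteness is then deduced from Chvátal's theorem [2] that some closure contains every facet.

One step of the procedure has since been studied as the knapsack closure by Fischetti and Lodi [7] and, for general integer variables, as the aggregation closure by Bodur et al. [1]. The briefest finiteness argument known to us is that of [1, Section 2.1]: Chvátal's cuts are aggregation cuts, and the Chvátal rank is finite. This too leaves the difficulty inside Chvátal's theorem. The standard proofs of that theorem lower a right-hand side one unit at a time and justify each unit by a second induction. The second induction runs either over dimension, with cuts lifted from faces [11, Chapter 23], or over subcubes [13, Chapter 8].

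The proof given here needs no rounding, no lifting and no second induction. We tilt an inequality slightly and move it until it reaches exactly one of the 0-1 points that it cuts off. The moved inequality cuts off one point fewer. Once it holds on the current relaxation, one more step recovers the original inequality.

Several ingredients have precedents. Discarding integer points in a fixed order is familiar from lexicographic cutting plane methods [3], [8]. Moving a hyperplane until it meets a 0-1 point underlies the strengthened Chvátal cuts of Dunkel and Schulz [5]; see also Pokutta [10]. The multiplier system and the facet argument in our Proposition 1 come from Propositions 4 and 2 of [9], and are proved again here. Our proof of the comparison theorem is a form of the observation in [1], [7] that Chvátal's cuts are knapsack cuts. What we believe to be new is the induction in Theorem 1 and the bound that it gives.

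Section 2 states the procedure and contains the whole proof. Section 3 applies the same criterion to the first step of the procedure and works an example.

## 2. Finiteness of the Procedure for Generating $\mathcal F(P)$

We begin with the terminology of [9], identifying sets of indices with their incidence vectors. A *cover* of an inequality is a 0-1 point that violates it. The inequality $(a,a_0)$ *c-dominates* $(b,b_0)$ if every cover of $(b,b_0)$ is a cover of $(a,a_0)$. In that case $P(a,a_0)\subseteq P(b,b_0)$.

For a system $T$ of inequalities, let $C(T)$ be the set of finite nonnegative combinations of its members. Each member of $C(T)$ has a set of covers, and only finitely many such sets occur. For each of these sets that is maximal under inclusion, choose one member of $C(T)$ having it. The chosen inequalities form Mazzola's *minimal complete set* $M(T)$. The choices do not matter, since we use only the following property:

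$$M(T)\subseteq C(T)\text{ is finite, and each member of }C(T)\text{ is c-dominated by a member of }M(T). \tag{2}$$

**The Procedure** (Mazzola [9]).

*Step 0.* Put $S_0=S$.

*Step $h$* ($h\ge1$).

a) Form $M(S_{h-1})$.

b) Let $S_h$ consist of all facets of the polytopes $P(a,a_0)$ with $(a,a_0)\in M(S_{h-1})$.

The set $S_h$ is also denoted $F^h(S)$ in [9]. Each step is a finite computation. For a), one tests for each set of 0-1 points whether some combination is violated by all of them, which is a linear system in the multipliers. For b), one examines the hyperplanes spanned by 0-1 points.

Define

$$Q_h=\{x\in[0,1]^n\mid x\text{ satisfies }S_h\}.$$

Suppose that $S_{h-1}$ is valid for $P$, as $S_0$ is. Then each $(a,a_0)\in M(S_{h-1})$ is valid for $P$, so $P\subseteq P(a,a_0)$. Hence $P(a,a_0)$ is full-dimensional, it is the solution set of its facets, and these facets are valid for $P$. Thus for every $h\ge1$,

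$$P\subseteq Q_h\subseteq P(a,a_0)\qquad\text{for all }(a,a_0)\in M(S_{h-1}). \tag{3}$$

We shall use the following form of Farkas' lemma, due to Ville [12]. *For a real matrix $G$ with at least one row and one column, exactly one of the following holds:*

i) *some convex combination of the columns of $G$ has all components nonpositive;*

ii) *for some $\lambda\ge0$, all components of $\lambda G$ are positive.*

**Proposition 1.** *Let $h\ge1$, and let $W$ be the set of covers of an inequality $bx\le b_0$. Some member of $M(S_{h-1})$ c-dominates $bx\le b_0$ if and only if*

$$Q_{h-1}\cap\operatorname{conv}W=\emptyset. \tag{4}$$

*In that case $bx\le b_0$ is valid for $Q_h$, and if it is a facet of $P$, it belongs to $S_h$.*

**Proof.** If $W$ is empty, both sides of the equivalence hold. Otherwise write $S_{h-1}$ as $u^ix\le u^i_0$, $i=1,\dots,t$, and let $G$ have the entry $u^iw-u^i_0$ in row $i$ and column $w\in W$. Alternative i) says that some point of $\operatorname{conv}W$ satisfies $S_{h-1}$, that is, (4) fails. Alternative ii) says that some member of $C(S_{h-1})$ c-dominates $bx\le b_0$. The equivalence now follows from (2).

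Let $(a,a_0)\in M(S_{h-1})$ c-dominate $bx\le b_0$. Then $bx\le b_0$ is valid for $P(a,a_0)$, and so for $Q_h$ by (3). If it is tight at $n$ affinely independent points of $P$, these points lie in $P(a,a_0)$, again by (3). It is then a facet of $P(a,a_0)$ and belongs to $S_h$. ||

**Corollary 1.1.** *$Q_h\subseteq Q_{h-1}$ for all $h\ge1$.*

**Proof.** Each inequality of $S_{h-1}$ holds on $Q_{h-1}$ and fails on the convex hull of its covers. It therefore satisfies (4) and is valid for $Q_h$. ||

The next result takes the place of Chvátal's theorem.

**Theorem 1.** *Let $h\ge1$. If $bx\le b_0$ is valid for $P$ and has at most $h$ covers, then some member of $M(S_{h-1})$ c-dominates it. If it is also a facet of $P$, then it belongs to $S_h$.*

**Proof.** We use induction on $h$, and start from the following statement:

$$\text{an inequality valid for }P\text{ with at most }h-1\text{ covers is valid for }Q_{h-1}. \tag{5}$$

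For $h=1$ this holds because an inequality without covers is valid for the whole cube. For $h>1$ it follows from the induction hypothesis and Proposition 1.

Let $W$ be the set of covers of $bx\le b_0$; none of them lies in $P$. By Proposition 1 it suffices to prove (4), so we may suppose $W\neq\emptyset$. Choose a vector $d$ such that the numbers $dw$, $w\in W$, are distinct and

$$dx<dw\qquad\text{for all }x\in\{0,1\}^n\setminus W,\ w\in W. \tag{6}$$

This is possible because (6) defines an open set of vectors $d$ containing $b$, while distinctness excludes only finitely many hyperplanes.

Let $z$ minimize $dw$ over $W$. The covers of

$$dx\le dz \tag{7}$$

are exactly the points of $W\setminus\{z\}$. So (7) is valid for $P$, and by (5) it is valid for $Q_{h-1}$. Since $z$ is the unique minimizer, it is the only point of $\operatorname{conv}W$ that satisfies (7). But $z$ is a 0-1 point outside $P$, so it violates (1) and lies outside $Q_0\supseteq Q_{h-1}$. This proves (4). ||

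**Corollary** (finiteness of the procedure). *Let $\nu$ be the number of 0-1 points that violate the system (1). Then $\mathcal F(P)\subseteq S_h$ for every $h\ge\max\{1,\nu\}$.*

**Proof.** Every cover of a facet of $P$ violates (1), so a facet has at most $\nu$ covers. ||

It remains to compare the procedure with Chvátal's closures [2]. Let $S^*$ consist of $S$ and the bounds $0\le x_j\le1$, $j=1,\dots,n$.

**Definition.** Put $e^0(S^*)=S^*$. For $h\ge1$, the inequality $bx\le b_0$ belongs to $e^h(S^*)$ if $b$ is an integer vector and $C(e^{h-1}(S^*))$ contains an inequality $bx\le\beta$ with $\lfloor\beta\rfloor\le b_0$.

**Theorem 2** (Mazzola [9, Theorem 2]). *Let $h\ge1$. Every inequality $bx\le b_0$ in $e^h(S^*)$ is c-dominated by some member of $M(S_{h-1})$. If it is also a facet of $P$, then it belongs to $S_h$.*

**Proof.** We again use induction on $h$. All members of $e^{h-1}(S^*)$ are valid for $Q_{h-1}$. For $h=1$ this is the definition of $Q_0$, and for $h>1$ it follows from the induction hypothesis and Proposition 1. Hence $bx\le\beta$ on $Q_{h-1}$, with $\beta$ as in the definition above. For each cover $w$ of $bx\le b_0$, the integer $bw$ exceeds $\lfloor\beta\rfloor$ and therefore exceeds $\beta$. So (4) holds, and Proposition 1 applies. ||

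The least $p$ with $\mathcal F(P)\subseteq S_p$ is called the *f-rank* of $S$, and the least positive $q$ with $\mathcal F(P)\subseteq e^q(S^*)$ the *k-rank* of $S^*$. Theorem 1 shows that the f-rank is finite, and Theorem 2 that it does not exceed the k-rank. Neither proof depends on the other, and neither uses the signs of the coefficients in (1).

The bound in Theorem 1 may be exponential in $n$. Better worst-case estimates come from combining Theorem 2 with the deeper bounds on the Chvátal rank in the cube, namely $O(n^2\log n)$ by Eisenbrand and Schulz [6] and $O(n^2)$ by Del Pia [4].

## 3. A Property of the Elementary f-Closure

The set $S_1$ is called the *elementary f-closure* of $S$. Proposition 5 of [9] tests membership in $e^1(S^*)$ by a linear program. Condition (4) gives a corresponding test for facets in $S_1$, with one variable for each cover.

**Proposition 2.** *A facet of $P$ belongs to $S_1$ if and only if no convex combination of its covers satisfies (1).*

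**Proof.** The condition is (4) with $h=1$, so it is sufficient by Proposition 1. Conversely, a member of $S_1$ is valid for $P(a,a_0)$ for some $(a,a_0)\in M(S)$, and hence is c-dominated by $(a,a_0)$. Proposition 1 then gives (4). ||

**Example 1.** In Example 3 of [9], the system $S$ is

$$6x_1+3x_2+x_3+3x_4+x_5\le6, \tag{8}$$

$$x_1+3x_2+3x_3+x_4+3x_5\le8, \tag{9}$$

and $P$ has the facet

$$3x_1+2x_2+x_3+x_4+x_5\le3. \tag{10}$$

The points $(0,1,1,1,0)$ and $(0,1,1,0,1)$ are covers of (10), and their midpoint satisfies (8) and (9). Proposition 2 thus recovers Mazzola's observation that (10) is not in $S_1$.

Proposition 1 shows that one more step is enough. The inequalities

$$2x_1+x_2+x_3+x_4\le2,\qquad 2x_1+x_2+x_4+x_5\le2,\qquad x_2+x_3+x_5\le2$$

are c-dominated by (8), (8) and (9), respectively. By (2) and Proposition 1 they are valid for $Q_1$. Adding them with weights $2,2,1$ gives

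$$8x_1+5x_2+3x_3+4x_4+3x_5\le10. \tag{11}$$

The support of a cover of (10) contains either the index 1 and one other index, or the index 2 and two of $3,4,5$. In both cases the cover violates (11). Hence (4) holds with $h=2$, and (10) is first generated in step 2.
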